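# Distance Penalties, Convex Regression, and Affine Surface Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance majorization fits a convex function to $n$ observations by penalizing squared distances to the convexity constraints. In theory the penalty constant $\mu$ tends to infinity, but every computation stops at a finite value. We ask what is then being estimated. For predictors uniform on a cube in $\mathbb R^p$, we determine the worst-case risk for every $\mu\ge1/n$ up to logarithmic factors. The penalized fit has the risk exponent of exact least squares precisely when $\mu$ reaches the order $n^{\min\{p/(p+4),\,2/p\}}$. We also find the bias that a finite penalty creates. Noise turns the penalty into a reward proportional to the affine surface area of the fitted graph. In particular, the rescaled fit to pure noise converges to a nonrandom convex function whose shape does not depend on the law of the noise.

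## 1 Introduction

Given responses $y_i$ and predictors $x_i\in\mathbb R^p$, least squares estimation of a convex function is the quadratic program

$$
\min_{\theta,\Xi}\ \frac12\sum_{i=1}^n(y_i-\theta_i)^2\quad\text{subject to}\quad\theta_k+\xi_k^t(x_j-x_k)\le\theta_j\ \text{ for all }j\ne k. \tag{1}
$$

Here $\theta_i$ is the fitted value at $x_i$, and $\Xi=[\xi_1,\dots,\xi_n]$ collects the subgradients. Each constraint defines a halfspace. Chi, Zhou, and Lange [3] replace the constraints by squared distances to these halfspaces, which gives the criterion

$$
\frac12\sum_{i=1}^n(y_i-\theta_i)^2+\frac\mu2\sum_{j\ne k}\frac{[\theta_k+\xi_k^t(x_j-x_k)-\theta_j]_+^2}{2+|x_j-x_k|^2}. \tag{2}
$$

They minimize (2) by a majorization-minimization (MM) algorithm with explicit updates. For fixed data, the fitted values $\hat\theta$ tend to those of (1) as $\mu\to\infty$. A large $\mu$ slows the algorithm, however, and [3] leaves the choice of its final value open.

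We treat the minimizer of (2) as an estimator in its own right and obtain two results. First, its worst-case mean squared error is, up to logarithms,

$$
\max\big\{(n\mu)^{-2/(p+2)},\ n^{-4/(p+4)},\ n^{-2/p}\big\}.
$$

The logarithms disappear when the first term dominates by a logarithmic margin. Second, when the regression function is affine, the error is asymptotically deterministic throughout a wide range of $\mu$. After multiplication by $(n\mu)^{2/(p+4)}$, it converges to the convex function minimizing

$$
\frac12\int u^2\,dx-\gamma\int(\det\nabla^2u)^{1/(p+2)}\,dx .
$$

The second integral is the affine surface area of the graph of $u$, and $\gamma>0$ is determined by the dimension and the noise. Propositions 5 and 6 give the precise statements.

Existing risk theory for convex regression assumes exact constraints [7, 8, 11]. The closest work is that of Kur, Gao, Guntuboyina, and Sen [11]. For grid designs on polytopes they obtain, up to logarithms, the worst-case rates $n^{-4/(p+4)}$ for $p\le4$ and $n^{-2/p}$ for $p\ge5$. At affine functions their rates improve to $n^{-1}$ and $n^{-4/p}$. These exponents reappear here at $\mu=\infty$. Later work on distance penalties develops their optimization theory [10, 12]. Related quadratic penalties for splines are given a very large constant by convention [9], and Minami [14] bounds the risk of a one-sided $\ell_1$ penalty for monotone sequences. We know of no earlier risk bound or limit theorem for (2) at finite $\mu$.

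Section 2 introduces the model and explains why affine surface area arises. Section 3 draws consequences for the choice of $\mu$. The main propositions and their proofs occupy Section 4, and a discussion of limitations follows.

## 2 The Distance Penalty and Affine Surface Area

Let $\Omega=[0,1]^p$ and $\Omega_\delta=[\delta,1-\delta]^p$. We assume that (a) the $x_i$ are independent and uniform on $\Omega$, (b) $y_i=f(x_i)+\epsilon_i$, with i.i.d. errors independent of the predictors, and (c) the errors are sub-Gaussian with mean zero and positive variance. Positive constants $c,C$ may change between occurrences. Unless indicated, they depend only on $p$ and the error law. Put

$$
\kappa=n\mu,\qquad \alpha=\min\Big\{\frac12,\frac2p\Big\},\qquad r=\min\Big\{\frac4{p+4},\frac2p\Big\},\qquad L=\log^{p+2}(en),
$$

and note that $r(1+\alpha p/2)=2\alpha$.

We identify a function with its vector of values at the $x_i$. We write $\langle\theta,\theta'\rangle=n^{-1}\sum_i\theta_i\theta_i'$ and $\|\theta\|^2=\langle\theta,\theta\rangle$. Single bars denote Euclidean length or volume. For any pair $(\theta,\Xi)$, define

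$$
\ell_k(x)=\theta_k+\xi_k^t(x-x_k),\qquad v_{kj}=[\ell_k(x_j)-\theta_j]_+,\qquad V^2=\frac1{n^2}\sum_{k,j}v_{kj}^2 .
$$

The violations $v_{kj}$ are unchanged by an affine change of the predictor coordinates. They are also unchanged when one affine function is subtracted from every $\ell_k$. With $w_{kj}=(2+|x_j-x_k|^2)^{-1}$, the normalized penalty satisfies

$$
P:=\frac{\kappa}{2n^2}\sum_{k,j}w_{kj}v_{kj}^2,\qquad \frac{\kappa V^2}{2p+4}\le P\le\frac{\kappa V^2}4 . \tag{3}
$$

Minimizing (2) is equivalent to minimizing

$$
\Psi(\theta,\Xi)=\tfrac12\|\theta-f\|^2-\langle\epsilon,\theta-f\rangle+P. \tag{4}
$$

This function is convex, piecewise quadratic on finitely many polyhedra, and bounded below. It therefore attains its minimum, and $\hat\theta$ is unique. The value $\mu=\infty$ stands for problem (1), in which case $P=0$ if $V=0$ and $P=\infty$ otherwise.

For a convex function $u$ on the interior of $\Omega$, let $D^2u$ be its Hessian measure and $\nabla^2u$ the density of the absolutely continuous part. The affine surface area of its graph [13, 15] is

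$$
\mathcal S(u)=\int_\Omega(\det\nabla^2u)^{1/(p+2)}\,dx . \tag{5}
$$

Set $q=2+p/2$ and $c_p=\frac14\int_{\mathbb R^p}(1-|z|^2/2)_+^2\,dz$. For independent errors $\epsilon,\epsilon'$ and a bounded measurable function $a$, define

$$
T(a)=c_p\,E[a(\epsilon)-a(\epsilon')]_+^q,\qquad \gamma=\sup_a\big\{E[\epsilon a(\epsilon)]-T(a)\big\}. \tag{6}
$$

A small multiple of the sign function shows that $\gamma>0$. Hölder's inequality gives $E[\epsilon a(\epsilon)]=\frac12E(\epsilon-\epsilon')[a(\epsilon)-a(\epsilon')]\le CT(a)^{1/q}$, so $\gamma<\infty$.

For a continuous function $g$ on $\Omega$, our limiting criterion is

$$
J_g(u)=\frac12\int_\Omega(u-g)^2\,dx-\gamma\,\mathcal S(u),\qquad u\in L^2(\Omega)\text{ convex}.
$$

The following facts are proved in the Appendix. Formula (7) is an analogue of Lutwak's representation of affine surface area as an infimum [13].

**Proposition 1.** *(a) Let $u$ be convex, and let $\chi\ge0$ be smooth with compact support in the interior of $\Omega$. Then*

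$$
(p+2)\int\chi\,(\det\nabla^2u)^{\frac1{p+2}}dx=\inf_H\int\chi\,(\det H)^{\frac1{p+2}}\big\{\operatorname{tr}[H^{-1}D^2u(dx)]+2\,dx\big\}, \tag{7}
$$

*where $H$ ranges over smooth positive definite matrix fields.*

*(b) The criterion $J_g$ has a unique minimizer $u_g$, and $\det\nabla^2u_g>0$ almost everywhere.*

*(c) There are smooth functions $u_k$ with positive definite Hessians on $\Omega$ such that $u_k\to u_g$ in $L^2$ and $J_g(u_k)\to J_g(u_g)$.*

### 2.1 Why Curvature Is Rewarded

A strictly convex function satisfies the constraints with room to spare, except at nearby pairs. Its fitted values can therefore follow the noise slightly at a small cost, and the cost falls as the curvature rises.

To quantify this effect, take a positive definite field $H(x)$, put $b=(\det H)^{1/(p+2)}$, and define

$$
K(x,z,\epsilon,\epsilon')=\tfrac12\Big[b(x)\{a(\epsilon)-a(\epsilon')\}-\tfrac12z^tH(x)z\Big]_+ . \tag{8}
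$$

Suppose a function with Hessian $H$ is perturbed by $h^2b(x_i)a(\epsilon_i)$ at each $x_i$. To leading order, the violation between points $x$ and $x+hz$ is then $2h^2K$. With $s=[a(\epsilon)-a(\epsilon')]_+$, we have

$$
\int K^2dz=c_pb\,s^q,\qquad\int K\,dz=qc_ps^{q-1},\qquad\int K\,zz^t\,dz=c_pb\,s^qH^{-1}. \tag{9}
$$

The first identity follows from a linear change of variables, and the second from differentiating the first in $s$. The third integral is a multiple of $H^{-1}$ by symmetry. Its coefficient is determined by the relation $z^tHz=2bs-4K$ on $\{K>0\}$.

These identities will show that the best perturbation gains $\gamma b(x)$ per unit volume, for a total of $\gamma\mathcal S(u)$. The main difficulty is to show that no other configuration, however irregular, gains more.

Truncated paraboloids like (8) also occur in quadratically regularized optimal transport [5]. Affine perimeter governs the limit shape of random convex polygons [1]. Our passage from a criterion on random points to a continuum problem is in the spirit of [4].

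## 3 Examples of Penalty Selection

Throughout this section, $\mu=n^s$ for a fixed $s>-1$.

### Fitting an Arbitrary Convex Function

By Proposition 5, the worst-case risk over Lipschitz convex functions is $n^{-\min\{2(1+s)/(p+2),\,r\}}$ up to logarithms. The estimator is thus consistent even when $\mu$ tends to zero. It has the risk exponent of exact least squares if and only if $s\ge\min\{p/(p+4),2/p\}$. The choice $\mu=\sqrt n$ suffices in every dimension, and no smaller power suffices in dimension four.

### Fitting an Affine Function

Suppose $f$ is affine and $s<\min\{p/4,4/p\}$. Proposition 6 and the homogeneity of (5) give

$$
\big\|\kappa^{2/(p+4)}(\hat\theta-f)-\gamma^{(p+2)/(p+4)}U_p\big\|\to0
$$

in probability, where $U_p$ is the convex minimizer of $\frac12\int u^2-\mathcal S(u)$. The fit displays a spurious bowl, and the error law affects only its scale.

The squared error is then of order $\kappa^{-4/(p+4)}$. This is polynomially larger than the bound $CLn^{-2\alpha}$ obeyed by exact least squares. Consider a test of linearity that uses the distance between the convex and linear fits, with critical values calibrated for (1). Applied to the penalized fit, it rejects a true null hypothesis with probability tending to one.

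Once $s\ge\min\{p/4,4/p\}$, the penalized fit also obeys the bound $CLn^{-2\alpha}$. Table 1 collects the thresholds.

**Table 1.** Risk bounds for exact least squares and the penalty constants needed to match them, ignoring logarithms.

| Dimension $p$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Worst-case risk | $n^{-4/5}$ | $n^{-2/3}$ | $n^{-4/7}$ | $n^{-1/2}$ | $n^{-2/p}$ |
| Required $\mu$ | $n^{1/5}$ | $n^{1/3}$ | $n^{3/7}$ | $n^{1/2}$ | $n^{2/p}$ |
| Risk bound for affine $f$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ | $n^{-4/p}$ |
| Required $\mu$ | $n^{1/4}$ | $n^{1/2}$ | $n^{3/4}$ | $n$ | $n^{4/p}$ |

## 4 Convergence Analysis

We begin with a known estimate. Bronshtein [2] proved that the convex functions on a cube with supremum norm and Lipschitz constant at most one have uniform $t$-entropy at most $Ct^{-p/2}$. Dudley's chaining inequality [16], stopped at $t=n^{-2/p}$, bounds the root mean square of the associated multiplier supremum by

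$$
C\Big(n^{-2/p}+n^{-1/2}+n^{-1/2}\int_{n^{-2/p}}^1t^{-p/4}\,dt\Big).
$$

With $\omega_n=n^{-\alpha}\log(en)$, this yields the form we need.

**Proposition 2.** *Let $0<\delta\le1/4$, and let $\chi$ be a fixed measurable function that vanishes off $\Omega_\delta$ and satisfies $|\chi|\le1$. Let $G$ be the supremum of $|\langle\chi\epsilon,u\rangle|$ over convex $u$ on $\Omega_\delta$ with supremum norm and Lipschitz constant at most one. Then $EG^2\le C\omega_n^2$.*

### Nearly Feasible Points

Divide $\Omega$ into $m^p$ congruent cubes, called cells, and let $N=n/m^p$. Call the data *$m$-regular* if every cell $Q$ contains between $N/2$ and $2N$ predictors and satisfies $\sum_{x_i\in Q}|\epsilon_i|\le2NE|\epsilon|$. When $m^{-2}\ge\omega_n$, we have $N\ge n\omega_n^{p/2}\ge c\log^2(en)$. Bernstein's inequality and a union bound then show that regularity fails with probability at most $Cn^{-2}$.

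For an integer $R\ge1$, let $RQ$ be the cube of side $R/m$ concentric with $Q$. Given a convex $u$, choose an affine function $\pi_Q$ supporting it at the center of $Q$, and put

$$
\operatorname{osc}_R(u,Q)=\max_{RQ}\,(u-\pi_Q).
$$

By convexity, $u-\pi_Q$ has Lipschitz constant at most $m\operatorname{osc}_{R+2}(u,Q)$ on $RQ$. If $u$ is $\Lambda$-Lipschitz on a cube $D$, then

$$
\sum_{Q:\,RQ\subset D}\operatorname{osc}_R(u,Q)\le C_R\,\Lambda\,m^{p-2}. \tag{10}
$$

To verify (10), extend $u$ from $D$ to a convex $\Lambda$-Lipschitz function on $\mathbb R^p$. Let $z_1,\dots,z_p$ be the coordinate vectors scaled to length $pR/m$. If $x$ is the center of $Q$, then $RQ$ lies in the convex hull of the points $x\pm z_l$. Since $u-\pi_Q$ is convex and nonnegative,

$$
\operatorname{osc}_R(u,Q)\le\sum_{l=1}^p\big[u(x+z_l)-2u(x)+u(x-z_l)\big].
$$

These second differences are nonnegative. Along each of the $m^{p-1}$ rows of cells in direction $l$, they telescope to at most $2pR$ first differences, each bounded by $\Lambda pR/m$. This proves (10).

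The next proposition approximates an arbitrary pair $(\theta,\Xi)$ by a convex function. It keeps only one plane from each cell, because the maximum of all $n$ planes is too sensitive to a few large violations.

**Proposition 3.** *Suppose the data are $m$-regular. For every $(\theta,\Xi)$ there are a convex function $u$ on $\mathbb R^p$ and a nonnegative vector $e$, with $\|e\|\le Cm^{p/2}V$, having the following properties.*

*(a) For $0<\delta\le1/4$ and $m\ge m_0(\delta)$, the supremum norm and Lipschitz constant of $u$ on $\Omega_\delta$ are at most $C_\delta(\|\theta\|+m^{p/2}V)$.*

*(b) If $x_i\in Q$ and $5Q\subset\Omega$, then*

$$
|\theta_i-u(x_i)|+m^{-1}|\xi_i-\nabla\pi_Q|\le3\,[e_i+\operatorname{osc}_5(u,Q)]. \tag{11}
$$

*Proof.* Select one index uniformly from each cell, and call the resulting set $I$. Each index is selected with probability at most $2m^p/n$. Put $e_i^2=\sum_{k\in I}(v_{ki}^2+v_{ik}^2)$. Over the selection, $\|e\|^2$ has mean at most $4m^pV^2$, and $m^{-p}\sum_{k\in I}\theta_k^2$ has mean at most $2\|\theta\|^2$. By Markov's inequality, we can fix $I$ so that neither quantity exceeds three times its bound.

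Set $u=\max_{k\in I}\ell_k$. For every $i$ and every $k\in I$,

$$
u(x_i)\le\theta_i+e_i,\qquad \ell_i(x_k)\le\theta_k+e_i\le u(x_k)+e_i .
$$

We use the fact that a set meeting all $2^p$ closed orthants with vertex $x$ contains $x$ in its convex hull.

For (a), each corner cube of $\Omega$ with side $\delta/2$ contains at least $c_\delta n$ predictors. It therefore contains one with $u(x_i)\le C_\delta(\|\theta\|+\|e\|)$. By convexity, this upper bound holds throughout $\Omega_{\delta/2}$. At least $cm^p$ selected predictors lie in $\Omega_{1/4}$, and one of them has $u(x_k)\ge\theta_k\ge-C\|\theta\|$. The two bounds control the subgradients at this point and hence bound $u$ below on $\Omega$. The resulting bound for $|u|$ on $\Omega_{\delta/2}$ gives the Lipschitz bound on $\Omega_\delta$.

For (b), the convex hull of the selected predictors in the corner cells of $5Q$ contains $3Q$. Hence the affine function $\ell_i-\pi_Q$ is at most $e_i+\operatorname{osc}_5(u,Q)$ on $3Q$. In particular,

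$$
-e_i\le\theta_i-u(x_i)\le\ell_i(x_i)-\pi_Q(x_i)\le e_i+\operatorname{osc}_5(u,Q).
$$

Since $3Q$ contains the ball of radius $1/m$ about $x_i$, we also obtain $m^{-1}|\xi_i-\nabla\pi_Q|\le2e_i+\operatorname{osc}_5(u,Q)$. ∎

To reach the boundary, we use a dyadic decomposition of the kind used in entropy bounds for convex functions [6]. Partition $(0,1)$ into the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their mirror images. Let $W$ range over products of $p$ such intervals. The concentric doubles $2W$ lie in $\Omega$ and have bounded overlap. There are $O(j^{p-1})$ boxes of volume $2^{-j}$. Consequently $\sum_W|W|^t<\infty$ for every $t>0$, and $\sum_W\min\{1,n|W|\}\le C\log^p(en)$.

For a function $\chi$, let $s_\chi$ be the sum of $|W|^{1/8}$ over the boxes on which $\chi$ does not vanish almost everywhere.

**Proposition 4.** *Fix $h>0$ and a measurable $\chi:\Omega\to[-1,1]$. There are nonnegative random variables $A,B$ such that, almost surely, every $(\theta,\Xi)$ satisfies*

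$$
\langle\chi\epsilon,\theta\rangle\le A\|\theta\|+BV, \tag{12}
$$

*with $EA^2\le C(s_\chi h^4+Ln^{-2\alpha})$ and $EB^2\le Cs_\chi h^{-p}$.*

*Proof.* First suppose that $\chi$ vanishes off $\Omega_{1/4}$. We prove (12) with

$$
EA^2\le C(h^4+\omega_n^2),\qquad EB^2\le Ch^{-p}. \tag{13}
$$

Increasing $h$ if necessary, we may assume $h^2\ge\omega_n$. If $h$ exceeds a small fixed constant, take $A=\|\epsilon\|$ and $B=0$. Otherwise put $m=\lfloor1/h\rfloor$.

When the data are not $m$-regular, again take $A=\|\epsilon\|$ and $B=0$. By the Cauchy–Schwarz inequality, this event contributes at most $C/n$ to $EA^2$. For regular data, write $\theta=u+(\theta-u)$ with $u$ from Proposition 3. That proposition and (10) give

$$
\langle\chi\epsilon,\theta\rangle\le C(G+m^{-2})(\|\theta\|+m^{p/2}V)+C\|\epsilon\|\,m^{p/2}V .
$$

Proposition 2 now yields (13).

Next we localize. Condition on the set of indices whose predictors lie in a box $D$, and let $n_D$ be their number. An affine map of $D$ onto $\Omega$ reproduces our model with sample size $n_D$. If $\chi$ vanishes off $D$, an inequality (12) for this smaller sample, with variables $A_D,B_D$, becomes

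$$
\langle\chi\epsilon,\theta\rangle\le(n_D/n)^{1/2}A_D\|\theta\|_D+B_DV_D . \tag{14}
$$

Here $\|\theta\|_D$ and $V_D$ keep their original normalizations but involve only predictors in $D$. Empty boxes contribute zero.

For general $\chi$, apply (13) and (14) to each $\chi1_W$ that is not almost everywhere zero. Take $D=2W$, and replace $h$ by $h|W|^{-1/8}$. Because $n_D\omega_{n_D}^2\le n\omega_n^2$ for $n_D\ge1$, we find

$$
E\Big[\frac{n_D}nA_D^2\Big]\le Ch^4|W|^{1/2}+C\omega_n^2\min\{1,n|W|\},\qquad EB_D^2\le Ch^{-p}|W|^{p/8}.
$$

Bounded overlap gives $\sum_W\|\theta\|_{2W}^2\le C\|\theta\|^2$ and $\sum_WV_{2W}^2\le CV^2$. Summing (14) and applying the Cauchy–Schwarz inequality completes the proof. ∎

### The Risk at Every Penalty Constant

**Proposition 5.** *Let $1/n\le\mu\le\infty$ and $\tau=\max\{\kappa^{-2/(p+2)},n^{-r}\}$. With the supremum taken over convex $1$-Lipschitz functions on $\Omega$,*

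$$
\frac{c\,\tau^2}{\tau+Ln^{-r}}\ \le\ \sup_fE\|\hat\theta-f\|^2\ \le\ C(\tau+Ln^{-r}). \tag{15}
$$

*In particular, the supremum has exact order $\kappa^{-2/(p+2)}$ whenever this quantity is at least $Ln^{-r}$. If $f$ is affine, then*

$$
E\|\hat\theta-f\|^2\le C(\kappa^{-4/(p+4)}+Ln^{-2\alpha}). \tag{16}
$$

*Proof.* The values and subgradients of a convex $f$ give $\Psi=0$, so $\min\Psi\le0$. For affine $f$, inequalities (3) and (12) therefore imply

$$
\tfrac12\|\hat\theta-f\|^2\le A\|\hat\theta-f\|+CB^2/\kappa .
$$

Taking $h=\kappa^{-1/(p+4)}$, or letting $h\downarrow0$ when $\mu=\infty$, proves (16).

For (15), let $M,t\ge1$ be constants. Put $m=\lceil M\tau^{-1/4}\rceil$ and $\tau'=\tau+Ln^{-r}$. Apply Proposition 4 within each cell, with $h=t/m$, and rescale as in (14). After using (3) to absorb the terms involving $V$, we obtain

$$
\langle\epsilon,\theta-\pi\rangle-P\le\sum_QZ_Q\|\theta-\pi\|_Q+Y \tag{17}
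$$

for every function $\pi$ that is affine on each cell. Here $Z_Q=(n_Q/n)^{1/2}A_Q$ and $Y=C\kappa^{-1}\sum_QB_Q^2$. Jensen's inequality and the identity $r(1+\alpha p/2)=2\alpha$ give

$$
EZ_Q^2\le Cm^{-p}\big[h^4+L(m^p/n)^{2\alpha}\big]\le C_{M,t}\,m^{-p}\tau' .
$$

Thus $Z^2=\sum_QZ_Q^2$ has mean at most $C_{M,t}\tau'$. Since $\kappa\tau^{1+p/2}\ge1$, we also have $EY\le Cm^{2p}t^{-p}/\kappa\le C_Mt^{-p}\tau$.

For the upper bound, take $M=t=1$, and let $\pi$ support $f$ at the center of each cell. Then

$$
\tfrac12\|\hat\theta-f\|^2\le Z\|\hat\theta-f\|+\sum_QZ_Q(n_Q/n)^{1/2}\operatorname{osc}_1(f,Q)+Y+\langle\epsilon,\pi-f\rangle .
$$

The last term has mean zero. By (10), the sum has mean at most $C\sqrt{\tau'}\,m^{-2}\le C\tau'$. The upper bound follows.

For the lower bound, we follow [11] in testing against a piecewise affine approximation of a paraboloid. Let $u(x)=|x|^2/(2\sqrt p)$. Obtain $f$ from $u$ by replacing each squared coordinate by its linear interpolant at the multiples of $1/m$. Then $f$ is convex, $1$-Lipschitz, affine on each cell, and within $Cm^{-2}$ of $u$.

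For all small $\eta>0$, we construct a trial pair with values $\theta_i=u(x_i)+\eta\zeta_i$ such that

$$
|\zeta_i|\le C\sqrt\tau,\qquad E\langle\epsilon,\zeta\rangle\ge c\tau,\qquad EP\le C\eta^2\tau .
$$

If $\tau=\kappa^{-2/(p+2)}$, take $\zeta_i=\tau\operatorname{sign}\epsilon_i$ and $\xi_i=\nabla u(x_i)$. Each $v_{kj}$ is at most $2\eta\tau$ and vanishes unless $|x_j-x_k|^2\le C\eta\tau$. Hence $EP\le C\kappa(\eta\tau)^q=C\eta^q\tau$, and the other two requirements are immediate.

If $\tau=n^{-r}$, divide $\Omega$ into $k^p$ cubes $D$, where $k=\lfloor n^{1/(p+4)}\rfloor$ for $p\le4$ and $k=\lfloor n^{1/p}\rfloor$ otherwise. Place in each cube a dilated copy $\phi_D$ of a fixed smooth bump of height one. Put

$$
X_D=\sum_i\epsilon_i\phi_D(x_i),\qquad \zeta=k^{-2}\sum_D(\operatorname{sign}X_D)\,\phi_D .
$$

The Hessian of $\zeta$ is bounded by a constant. Hence $u+\eta\zeta$ is convex for small $\eta$, and its gradients give $P=0$. Since $n/k^p\ge1$, comparison of second and fourth moments gives $E|X_D|\ge c(n/k^p)^{1/2}$. Therefore $E\langle\epsilon,\zeta\rangle\ge ck^{-2}(k^p/n)^{1/2}\ge c\tau$, while $|\zeta|\le k^{-2}\le C\sqrt\tau$.

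In either case,

$$
E\min\Psi\le(CM^{-4}+C\eta^2-c\eta)\,\tau .
$$

Choose $\eta$ small and then $M$ large, so that the right side is at most $-2c_1\tau$ with $c_1>0$. Next choose $t$ so that $EY\le c_1\tau$. Inequality (17) with $\pi=f$ gives $\min\Psi\ge-Z\|\hat\theta-f\|-Y$. Consequently

$$
c_1\tau\le E\big[Z\|\hat\theta-f\|\big]\le\big(C\tau'\,E\|\hat\theta-f\|^2\big)^{1/2},
$$

which is the lower bound. ∎

### The Limiting Shape

**Proposition 6.** *Let $\mu$ depend on $n$, and put $h=\kappa^{-1/(p+4)}$. Suppose that*

$$
h\to0\qquad\text{and}\qquad h^4/(Ln^{-2\alpha})\to\infty .
$$

*Let $f=f_0+h^2g$, where $f_0$ is affine and $g$ is a fixed continuous function on $\Omega$. Then, in probability,*

$$
\big\|h^{-2}(\hat\theta-f_0)-u_g\big\|\to0 .
$$

*Proof.* Subtract $f_0$, and measure fitted values and subgradients in units of $h^2$. After dividing (4) by $h^4$ and dropping a constant, we must minimize

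$$
J_n(\theta,\Xi)=\tfrac12\|\theta-g\|^2-h^{-2}\langle\epsilon,\theta\rangle+P,\qquad P=\frac1{2n^2h^{p+4}}\sum_{k,j}w_{kj}v_{kj}^2 . \tag{18}
$$

From now on $(\theta,\Xi)$ denotes a minimizer of $J_n$.

*Step 1: trial points.* Let $u$ be smooth with positive definite Hessian $H$ on $\Omega$, and let $a$ be bounded. In the notation of (8), take

$$
\tilde\theta_i=u(x_i)+h^2b(x_i)a(\epsilon_i),\qquad\tilde\xi_i=\nabla u(x_i).
$$

The violation $v_{kj}$ vanishes unless $z=(x_j-x_k)/h$ lies in a fixed ball. There it equals $h^2[2K(x_k,z,\epsilon_k,\epsilon_j)+o(1)]$, and $w_{kj}\to1/2$, both uniformly. Dominated convergence and (9) show that $EP\to T(a)\mathcal S(u)$.

Moreover, $P$ averages over pairs a kernel bounded by $Ch^{-p}1\{|x_j-x_k|\le Ch\}$, with $C$ depending on $u$ and $a$. Its variance is therefore $O(n^{-1}+n^{-2}h^{-p})=o(1)$. Since $h^{-2}\langle\epsilon,u\rangle\to0$ in probability, the law of large numbers gives

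$$
J_n(\tilde\theta,\tilde\Xi)\to\frac12\int_\Omega(u-g)^2dx-\big\{E[\epsilon a(\epsilon)]-T(a)\big\}\mathcal S(u) \tag{19}
$$

in probability.

It now suffices to prove that, for every $\eta>0$,

$$
\Pr\{\min J_n<J_g(u_g)-\eta\}\to0. \tag{20}
$$

Indeed, strong convexity in $\theta$ gives $\frac12\|\theta-\tilde\theta\|^2\le J_n(\tilde\theta,\tilde\Xi)-\min J_n$. Also, $\|\tilde\theta-u_g\|$ converges to the $L^2$ distance between $u$ and $u_g$. By (6) and Proposition 1(c), we can make this distance arbitrarily small while bringing the limit in (19) arbitrarily close to $J_g(u_g)$.

*Step 2: compactness.* Put $m=\lfloor1/h\rfloor$, and let $\psi\ge0$ be measurable with at most linear growth. Almost surely,

$$
\frac1n\sum_{x_i\in Q}\varphi(x_i)\psi(\epsilon_i)=E\psi(\epsilon)\int_Q\varphi\,dx+o(h^p), \tag{21}
$$

uniformly over cells $Q$ and functions $\varphi$ on $Q$ with $|\varphi|\le1$ and Lipschitz constant at most $1/h$. To see this, split each cell into $k^p$ subcubes. Since $nh^p\ge c\log^2n$ for large $n$, Bernstein's inequality and the Borel–Cantelli lemma give (21) uniformly for the indicators of these subcubes. The function $\varphi$ varies by $O(1/k)$ on each subcube, and $k$ is arbitrary. In particular, the data are eventually $m$-regular.

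Fix $\eta>0$, and apply Proposition 4 with multiplier $1$. For a suitable $M$ and all large $n$, we have $A\le Mh^2$ and $B\le Mh^{-p/2}$ with probability at least $1-\eta$. On this event, (3) and (12) give

$$
\tfrac12\|g\|^2=J_n(0,0)\ge\tfrac12\|\theta-g\|^2-M\|\theta\|-Mh^{-2-p/2}V+ch^{-p-4}V^2 .
$$

It follows that

$$
\|\theta\|\le C_{M,g},\qquad V\le C_{M,g}\,h^{2+p/2}. \tag{22}
$$

Choose a smooth cutoff $0\le\chi\le1$, supported in some $\Omega_{2\delta}$, for which $s_{1-\chi}$ is sufficiently small. Proposition 4 with multiplier $1-\chi$ then shows that, for large $n$ and outside a further event of probability $\eta$,

$$
h^{-2}\langle(1-\chi)\epsilon,\theta\rangle\le\eta .
$$

For this $\chi$, Proposition 2 gives $G\le h\omega_n^{1/2}=o(h^2)$ with probability tending to one. Let $\mathcal E_n$ be the event on which all these bounds hold. Its probability is eventually at least $1-3\eta$.

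Apply Proposition 3 to the minimizer, and call the resulting convex function $u_n$. On $\mathcal E_n$ we have $\|e\|=O(h^2)$, and the $u_n$ are bounded and equi-Lipschitz on compact subsets of the interior of $\Omega$. For $x_i\in Q$, put

$$
d_i=\theta_i-u_n(x_i),\qquad \Delta_i^R=e_i+\operatorname{osc}_R(u_n,Q).
$$

Use the Cauchy–Schwarz inequality for $e$, and (10) and (21) for the oscillations. Almost surely, along the indices $n$ for which $\mathcal E_n$ occurs,

$$
\frac1n\sum_{x_i\in\Omega_\delta}\psi(\epsilon_i)\Delta_i^R\le C'h^2\big\{[E\psi(\epsilon)^2]^{1/2}+o(1)\big\}. \tag{23}
$$

The constant $C'$ depends on $M,g,\delta,R$ but not on $\psi$. The same estimate holds on any other fixed interior cube. By (11), $|d_i|\le3\Delta_i^5$ on such a cube for large $n$.

Partition the real line into finitely many intervals of positive probability, and let $\bar\epsilon$ be the conditional mean of $\epsilon$ given its interval. By (23), we can choose this partition, independently of the data, so that

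$$
h^{-2}|\langle\chi(\epsilon-\bar\epsilon),d\rangle|\le\eta+o(1). \tag{24}
$$

Now fix an outcome for which the preceding almost sure statements hold, including (21) for the indicators of these intervals. Consider any subsequence along which $\mathcal E_n$ occurs. Along a further subsequence, $u_n$ converges locally uniformly to a convex function $u$. Then $D^2u_n\to D^2u$ against continuous functions with compact support.

On every interior cube, the average of $|\theta_i-u(x_i)|$ tends to zero. Apply the inequality $(\theta-g)^2\ge(u-g)^2+2(u-g)(\theta-u)$ on such a cube, and then exhaust $\Omega$. This gives

$$
\liminf\|\theta-g\|^2\ge\int_\Omega(u-g)^2dx . \tag{25}
$$

In particular, $u\in L^2(\Omega)$.

*Step 3: the gain from the noise.* Maximize $E[\epsilon a(\epsilon)]-T(a)$ over functions $a$ that are constant on the intervals just chosen. A maximizer exists, because the objective is unchanged by adding constants and tends to $-\infty$ in the quotient by constants. Its stationarity condition is

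$$
\bar\epsilon=qc_p\,E_{\epsilon'}\Big\{[a(\epsilon)-a(\epsilon')]_+^{q-1}-[a(\epsilon')-a(\epsilon)]_+^{q-1}\Big\}. \tag{26}
$$

Write $T=T(a)$. Multiplying (26) by $a(\epsilon)$ and taking expectations gives $E[\epsilon a(\epsilon)]=qT$. Hence $(p+2)T/2=(q-1)T\le\gamma$.

Let $H$ be any smooth positive definite field, and define $K$ by (8). This kernel is bounded and Lipschitz in $(x,z)$, even in $z$, and zero for large $|z|$. It depends on the errors only through their intervals. For the rest of this step, constants may depend on all the choices made so far. Introduce the multipliers

$$
K_{kj}=K\Big(x_k,\frac{x_j-x_k}h,\epsilon_k,\epsilon_j\Big),\qquad\lambda_{kj}=\frac{\chi(x_k)K_{kj}}{nh^p}\ge0 .
$$

Put $\beta_k(x)=u_n(x)-u_n(x_k)-\xi_k^t(x-x_k)$. Then

$$
\frac{w_{kj}}2\Big(\frac{v_{kj}}{h^2}\Big)^2\ge K_{kj}\frac{v_{kj}}{h^2}-\frac{K_{kj}^2}{2w_{kj}},\qquad v_{kj}\ge d_k-d_j-\beta_k(x_j).
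$$

Multiply the first inequality by $\chi(x_k)/(n^2h^p)$, insert the second, and sum. With $\rho_i=\chi(x_i)\epsilon_i-\sum_j(\lambda_{ij}-\lambda_{ji})$, the result is

$$
\frac{\langle\chi\epsilon,\theta\rangle}{h^2}-P\le\frac{\langle\chi\epsilon,u_n\rangle}{h^2}+\frac{\langle\rho,d\rangle}{h^2}+\frac1n\sum_{k,j}\frac{\lambda_{kj}K_{kj}}{2w_{kj}}+\frac1{nh^2}\sum_{k,j}\lambda_{kj}\beta_k(x_j). \tag{27}
$$

We examine the four terms on the right. The first is $O(G/h^2)=o(1)$.

For the second, each of the sums $\sum_j\lambda_{ij}$ and $\sum_j\lambda_{ji}$ involves a bounded number of cells. On these cells $H$ and $\chi$ vary by $O(h)$. Equations (9), (21), and (26) therefore give $\rho_i=\chi(x_i)(\epsilon_i-\bar\epsilon_i)+o(1)$ uniformly in $i$. For large $n$, we have $\rho_i=0$ off $\Omega_\delta$. By (23) and (24), the second term is at most $\eta+o(1)$.

In the third term, $2w_{kj}\to1$ uniformly where $K_{kj}\ne0$. Applying (21) first in $j$ and then in $k$, and using (9), shows that this term tends to $T\int\chi b\,dx$.

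For the fourth, choose an odd $R\ge5$ such that $x+hz\in(R-2)Q$ whenever $x\in Q$ and $K\ne0$. Let $x_k\in Q$ with $\chi(x_k)\neq0$. By (11), on $(R-2)Q$ the function $\beta_k$ is bounded by $C\Delta_k^R$ and has Lipschitz constant at most $C\Delta_k^R/h$. Thus (21) replaces the sum over $j$ by an integral, with error $o(1)\Delta_k^R$ uniformly in $k$. By (23), these errors contribute $o(1)$ to (27).

In the integral, the term involving $\xi_k$ vanishes because $K$ is even in $z$. What remains is $(nh^2)^{-1}\sum_kF_n(x_k,\epsilon_k)$, where

$$
F_n(x,\epsilon)=\chi(x)\,E_{\epsilon'}\!\int K(x,z,\epsilon,\epsilon')\,[u_n(x+hz)-u_n(x)]\,dz .
$$

Evenness also lets us replace $u_n$ by $u_n-\pi_Q$ in this formula. On $Q$, the function $F_n(\cdot,\epsilon)$ is therefore bounded by $C\operatorname{osc}_R(u_n,Q)$ and has Lipschitz constant at most $C\operatorname{osc}_R(u_n,Q)/h$. By (10) and (21), we may replace the sum over $k$ by an integral, with error $h^{-2}o(h^p)m^{p-2}=o(1)$.

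Let $\bar K(x,z)=\chi(x)EK(x,z,\epsilon,\epsilon')$. The linear term in Taylor's formula cancels by evenness, so

$$
\frac1{h^2}\int EF_n(x,\epsilon)\,dx=\int_0^1(1-t)\iint\bar K(x-thz,z)\;z^tD^2u_n(dx)z\;dz\,dt .
$$

The function $\bar K$ is continuous with compact support. Convergence of the Hessian measures and (9) show that the right side tends to $\frac T2\int\chi b\operatorname{tr}[H^{-1}D^2u(dx)]$.

Collecting the four terms, we obtain

$$
\limsup\Big\{\frac{\langle\chi\epsilon,\theta\rangle}{h^2}-P\Big\}\le\eta+\frac T2\int\chi b\,\big\{\operatorname{tr}[H^{-1}D^2u(dx)]+2\,dx\big\}.
$$

The left side does not depend on $H$. By (7), it is at most $\eta+\frac{p+2}2T\mathcal S(u)\le\eta+\gamma\mathcal S(u)$.

Combine this bound with (25) and the bound for $1-\chi$. Along our subsequence,

$$
\liminf\ \min J_n\ge J_g(u)-2\eta\ge J_g(u_g)-2\eta .
$$

Hence, almost surely, the event $\mathcal E_n\cap\{\min J_n<J_g(u_g)-3\eta\}$ occurs only finitely often. It follows that $\limsup\Pr\{\min J_n<J_g(u_g)-3\eta\}\le3\eta$. Since $\eta$ is arbitrary, (20) holds. ∎

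## 5 Discussion

Propositions 5 and 6 give a statistical rule for ending the penalty schedule in convex regression. Beyond the thresholds in the second row of Table 1, raising $\mu$ cannot improve the exponent of the worst-case risk. A larger constant is needed when one wants to judge whether the regression function is curved at all. Exact minimization is not essential. By strong convexity, the upper bound in (15) also holds for any iterate whose value of $\Psi$ is within $O(\tau)$ of the minimum.

The thresholds are determined only up to logarithmic factors. Our results also concern fitted values rather than prediction at new points. The natural predictor $\max_k\ell_k(x)$ need not interpolate $\hat\theta$ when constraints are violated, and its risk requires a separate study.

The shape of the domain matters as well. On the unit ball with $p\ge3$, the convex function $(1-|x|^2)^{-t}$ is square integrable and has infinite affine surface area whenever $1/p\le t<1/2$. The criterion $J_g$ is then unbounded below, so Proposition 6 cannot carry over in its present form. The correct scaling for curved domains remains open.

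## Appendix

### Proof of Proposition 1

For (a), let $\nu$ be the sum of Lebesgue measure and $\operatorname{tr}D^2u$ on the support of $\chi$. Write $dx=\lambda\,d\nu$ and $D^2u=M\,d\nu$, so that $0\le\lambda\le1$ and $0\preceq M\preceq I$. The left side of (7) equals

$$
(p+2)\int\chi\,(\lambda^2\det M)^{1/(p+2)}d\nu .
$$

Apply the arithmetic-geometric mean inequality to the $p$ eigenvalues of $H^{-1}M$ and two copies of $\lambda$. It shows that every integral on the right side of (7) is at least this large.

Conversely, for $t>0$ the measurable field $H=(M+tI)/(\lambda+t)$ gives an integral no larger than

$$
(p+2)\int\chi\,\big[(\lambda+t)^2\det(M+tI)\big]^{1/(p+2)}d\nu .
$$

This field takes values in a compact convex set of positive definite matrices. It is therefore a $\nu$-almost everywhere limit of smooth fields with values in the same set. Dominated convergence, first along these fields and then as $t\downarrow0$, proves (7).

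For (b), let $\chi_0\ge0$ be a smooth cutoff equal to one on $\Omega_{1/4}$. Hölder's inequality and integration by parts give

$$
\int_{\Omega_{1/4}}(\det\nabla^2u)^{\frac1{p+2}}dx\le\Big[\int\chi_0\operatorname{tr}D^2u(dx)\Big]^{\frac p{p+2}}\le C\|u\|_{L^2}^{\frac p{p+2}} .
$$

Rescaling to the boxes $W\subset2W$ of Section 4 yields

$$
\int_W(\det\nabla^2u)^{\frac1{p+2}}dx\le C|W|^{\frac p{2p+4}}\|u\|_{L^2}^{\frac p{p+2}} .
$$

These bounds are summable. Thus $\mathcal S(u)\le C\|u\|_{L^2}^{p/(p+2)}$, and the contribution of a thin boundary layer is uniformly small on bounded subsets of $L^2$.

For fixed $\chi$ and $H$, the integral on the right of (7) is continuous in $u\in L^2$, by integration by parts. The infimum is therefore upper semicontinuous, and the boundary estimate extends this property to $\mathcal S$. The functional $\mathcal S$ is concave because $(\det M)^{1/(p+2)}$ is concave on positive semidefinite matrices. Hence $J_g$ is coercive, strongly convex, and lower semicontinuous on the closed cone of convex functions in $L^2$. It has a unique minimizer.

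Adding $t|x|^2/2$ to $u_g$ changes the quadratic term of $J_g$ by $O(t)$. It increases $\mathcal S$ by at least $t^{p/(p+2)}$ times the volume of $\{\det\nabla^2u_g=0\}$. Letting $t\downarrow0$ shows that this volume is zero.

For (c), first compose $u_g$ with a slight contraction toward the center of $\Omega$. The result is convex on a neighborhood of $\Omega$. As the contraction tends to the identity, it converges to $u_g$ in $L^2$, and its affine surface area converges to $\mathcal S(u_g)$. Next mollify. The Hessians converge almost everywhere, so Fatou's lemma shows that no area is lost in the limit. Finally add a small positive multiple of $|x|^2$, which can only increase $\mathcal S$. A diagonal sequence satisfies $u_k\to u_g$ in $L^2$ and $\limsup J_g(u_k)\le J_g(u_g)$. Minimality of $u_g$ gives $J_g(u_k)\to J_g(u_g)$. ∎

## References

1. Bárány, I.: Sylvester's question: the probability that $n$ points are in convex position. Ann. Probab. 27 (1999)
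2. Bronshtein, E.M.: $\varepsilon$-entropy of convex sets and functions. Siberian Math. J. 17 (1976)
3. Chi, E.C., Zhou, H., Lange, K.: Distance majorization and its applications. Math. Program. 146 (2014). arXiv:1211.3907
4. García Trillos, N., Slepčev, D.: Continuum limit of total variation on point clouds. Arch. Ration. Mech. Anal. 220 (2016)
5. Garriz-Molina, A., González-Sanz, A., Mordant, G.: Infinitesimal behavior of quadratically regularized optimal transport and its relation with the porous medium equation. Preprint (2024)
6. Guntuboyina, A., Sen, B.: Covering numbers for convex functions. IEEE Trans. Inform. Theory 59 (2013)
7. Guntuboyina, A., Sen, B.: Global risk bounds and adaptation in univariate convex regression. Probab. Theory Related Fields 163 (2015)
8. Han, Q., Wellner, J.A.: Multivariate convex regression: global risk bounds and adaptation. arXiv:1601.06844 (2016)
9. Hofner, B., Kneib, T., Hothorn, T.: A unified framework of constrained regression. Stat. Comput. 26 (2016). arXiv:1403.7118
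10. Keys, K.L., Zhou, H., Lange, K.: Proximal distance algorithms: theory and practice. J. Mach. Learn. Res. 20 (2019)
11. Kur, G., Gao, F., Guntuboyina, A., Sen, B.: Convex regression in multidimensions: suboptimality of least squares estimators. Ann. Statist. 52 (2024)
12. Landeros, A., Padilla, O.H.M., Zhou, H., Lange, K.: Extensions to the proximal distance method of constrained optimization. J. Mach. Learn. Res. 23 (2022)
13. Lutwak, E.: Extended affine surface area. Adv. Math. 85 (1991)
14. Minami, K.: Estimating piecewise monotone signals. Electron. J. Stat. 14 (2020). arXiv:1905.01840
15. Trudinger, N.S., Wang, X.-J.: The affine Plateau problem. J. Amer. Math. Soc. 18 (2005)
16. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)
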